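# Hidden convexity at every matrix size: a semidefinite test for almost all quadratic problems with definite equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some non-convex quadratic problems have a semidefinite relaxation that is exact for every right-hand side, and that stays exact when the unknowns are replaced by matrices. We study this property for real or complex problems with $n$ unknowns and a homogenizing block. The constraints are arbitrary quadratic equalities, some combination of which is positive definite. For every objective outside a semialgebraic set of lower dimension, the property is equivalent to each of the following: exactness at the matrix sizes $1,\dots,n$; infeasibility of one semidefinite system of polynomial size; a limiting dissipation inequality. For every objective without exception, the same system decides whether, at every size and for all strictly feasible data, all optimal solutions have the required rank. The dissipation inequality also yields a Fejér–Riesz theorem for certain radial averages of polynomials.

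**Keywords:** quadratic optimization, hidden convexity, semidefinite relaxation, non-negative polynomials, complete positivity.

## 1 Introduction

Quadratically constrained quadratic problems are NP-hard, but some of them are solved by their semidefinite relaxation whatever the right-hand side is. Hachez and Nesterov [11] obtained such a class from non-negative polynomials with interpolation constraints. Their class allows many constraints, and its exactness survives when scalars are replaced by matrices. It is natural to ask which quadratic problems behave in this way, and why.

Many conditions for exactness have been found since. They rely on auxiliary linear programs [4], on the faces of the dual feasible set [14], or on the absence of eigenvalue crossings in the Lagrangian [5, 9, 10]. For a fixed right-hand side, the region of exact objectives is described in [8]. These results do not give a convex test that is necessary and sufficient for general constraints. For scalar unknowns no efficient test should be expected, because the question is NP-hard; see [17] and the Appendix.

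In this article, we show that such a test exists once exactness is required at every matrix size. We fix a system of quadratic equality constraints in $n$ unknowns, some combination of which is positive definite. For all objectives outside a semialgebraic set of lower dimension, the following statements are equivalent.

- The relaxation is exact for all data at every matrix size.
- It is exact for all data at the sizes $1,\dots,n$.
- An explicit semidefinite system of polynomial size is infeasible.
- On every non-zero subspace of the unknowns, linear random motions can conserve the constraints and decrease the objective, in a limiting sense.

Thus, for almost every objective, dimension-free hidden convexity has a single cause. It is a stochastic form of the shift invariance behind spectral factorization.

The idea that a hard positivity question becomes semidefinite when it is asked at all matrix sizes goes back to Choi [7]. It was developed for linear matrix inequalities in [12, 13], and our compression argument follows that tradition. The infinitesimal maps that we use have Lindblad's form [15]. Their use as a sufficient condition is close to the Riccati theory of Willems [18] and Wonham [19]. Our main contribution is the converse direction, which turns the failure of the test into an actual relaxation gap. The difficulty is that the constraints are fixed, and that the objective can only be perturbed at the scalar level.

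Section 2 defines the problems. In Section 3, we characterize a strict form of exactness for every objective. Section 4 contains the main theorem. Section 5 shows that the size $n$ cannot be lowered, using a homogenizing block of order $n$. In Section 6, we return to non-negative polynomials and replace interpolation at points by interpolation along rays.

**Notation** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The space of Hermitian matrices of order $m$ over $\mathbb F$ is $\mathcal H_m$, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{Trace}XY^*$. The pseudo-inverse of $A$ is $A^+$.

A vector $d\in\mathbb F^N\otimes\mathbb F^r$ is identified with an $N\times r$ matrix, written with the corresponding capital letter $D$. Then $(A\otimes T)d$ corresponds to $ADT^T$. The *rank* of $d$ is the rank of $D$. The partial trace $\tau$ is defined by $\tau(dw^*)=DW^*$, so that $\langle C\otimes I_r,X\rangle=\langle C,\tau(X)\rangle$.

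## 2 Quadratic problems and their matrix versions

### 2.1 Constraints and levels

Let $N=p+n$ with $p,n\ge1$. The subscripts $0$ and $1$ refer to the splitting $\mathbb F^N=\mathbb F^p\oplus\mathbb F^n$, also after tensoring with $\mathbb F^r$. We set $\mathcal V=\{x\in\mathbb F^N:x_0=0\}$.

The objective is a matrix $C\in\mathcal H_N$. The constraints form a linear space $\mathcal A\subseteq\mathbb F^{N\times N}$ that is closed under adjoints.

**Assumption 2.1.** The space $\mathcal A$ contains a positive definite matrix $A_+$.

**Assumption 2.2.** The space $\mathcal A$ contains all matrices that vanish outside the leading $p\times p$ block.

The problem at *level* $r$ has unknowns $Z^{(1)},\dots,Z^{(N)}\in\mathbb F^{r\times pr}$. Given a linear map $b:\mathcal A\to\mathbb F^{r\times r}$, it reads

$$
\begin{array}{ll}
\min & \sum_{i,j}C_{ij}\operatorname{Trace}\big(Z^{(j)}Z^{(i)*}\big)\\[2pt]
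\text{s.t.} & \sum_{i,j}A_{ij}\,Z^{(j)}Z^{(i)*}=b(A),\quad A\in\mathcal A .
\end{array}\tag{1}
$$

For $p=r=1$, this is the homogenized form of a quadratic problem in $n$ unknowns with equality constraints. Assumption 2.2 is then just the homogenizing constraint. Assumption 2.1 says that some combination of the quadratic parts of the constraints is positive definite.

Problems (27), (33) and (45) of [11] correspond, up to scaling, to diagonal or block diagonal spaces $\mathcal A$.

### 2.2 Exactness

Let $\mathcal A_r$ be the space of Hermitian matrices in $\mathcal A\otimes\mathbb F^{r\times r}$. Write $X\sim X'$ if $X-X'$ is orthogonal to $\mathcal A_r$. Whenever the relaxation of (1) is feasible, it has the form

$$
\min\{\langle C\otimes I_r,X\rangle: X\sim B,\ X\succeq0\}\tag{2}
$$

for some $B\succeq0$. Problem (1) is (2) with the additional constraint $\operatorname{rank}X\le pr$. By Assumption 2.1, the feasible set of (2) is compact.

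**Definition.** The objective $C$ is *exact at level $r$* if, for every $B\succeq0$, some optimal solution of (2) has rank at most $pr$. It is *strictly exact at level $r$* if, for every $B\succ0$, all optimal solutions have rank at most $pr$.

A *slack* is a matrix $S=C\otimes I_r+Y\succeq0$ with $Y\in\mathcal A_r$. We use two standard facts of duality.

- If $B\succ0$, some slack annihilates every optimal solution.
- If a slack $S$ annihilates a feasible $X$, then $X$ is optimal and $S$ annihilates every optimal solution.

**Proposition 2.1.** *Let Assumption 2.1 hold. At each level, strictly exact objectives are exact, and the exact objectives form a closed set.*

*Proof.* Let $C$ be strictly exact and let $X$ be optimal for $B\succeq0$. For the data $B+\varepsilon I$, there is a solution of rank at most $pr$ that costs no more than $X+\varepsilon I$. These solutions are bounded as $\varepsilon\to0$. Any limit point is optimal for $B$ and has rank at most $pr$. Closedness follows in the same way, by fixing $B$ and letting the objective converge. □

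### 2.3 Generators

Let $\mathcal U\subseteq\mathbb F^N$ be a subspace with basis matrix $F\in\mathbb F^{N\times m}$. A *generator on $\mathcal U$* is a map

$$
L(A)=K^*AF+F^*AK+\sum_jK_j^*AK_j,\qquad K,K_j\in\mathbb F^{N\times m}.\tag{3}
$$

Suppose that the point $x=Fu$ moves with drift $Ku$ and independent Brownian noises $K_ju$. Then $u^*L(A)u$ is the expected rate of change of $x^*Ax$. A change of basis in $\mathcal U$ changes $L$ by a congruence, which affects none of the statements below.

With $L$ we associate the Hermitian matrix $\Lambda=kf^*+fk^*+\sum_jk_jk_j^*$. It satisfies

$$
\operatorname{Trace}\big((A\otimes T)\Lambda\big)=\operatorname{Trace}\big(L(A)T^T\big).\tag{4}
$$

Hence $L$ determines $\Lambda$, and $L$ vanishes on $\mathcal A$ if and only if $\Lambda\sim0$. The matrices $\Lambda$ are exactly the Hermitian matrices that are positive semidefinite on $f^\perp$. They therefore form the cone dual to

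$$
\mathcal N_f=\{S\succeq0:Sf=0\}.
$$

If $S\succeq0$ annihilates $(F\otimes I_r)u$, the first two terms of (3) do not contribute, and

$$
u^*\,(L\otimes\mathrm{id})(S)\,u\ge0.\tag{5}
$$

**Proposition 2.2.** *Let Assumption 2.1 hold, and let $L$ be a generator on a subspace of dimension $n$ such that $L(\mathcal A)=0$.*

1. *If $L(C)\prec0$, then $C$ is strictly exact at every level.*
2. *If $L(C)\preceq0$ and $L(C')\prec0$ for some $C'\in\mathcal H_N$, then $C$ is exact at every level.*

*Proof.* Every slack satisfies $(L\otimes\mathrm{id})(S)=L(C)\otimes I_r$. In the first case, (5) shows that $\ker S$ meets $\mathcal U\otimes\mathbb F^r$ trivially. Thus $\dim\ker S\le pr$. In the second case, apply this to $C+\varepsilon C'$ and use Proposition 2.1. □

## 3 Testing strict exactness

Both assumptions are in force in Sections 3 and 4. An *obstruction* at level $r$ is a slack $S$ together with a vector $d\ne0$ such that

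$$
Sd=0,\qquad d_0=0 .
$$

At level one, conditions of this kind are familiar; see [4, 9, 14].

Let $E=\begin{bmatrix}0\\ I_n\end{bmatrix}$, and let $e\in\mathbb F^N\otimes\mathbb F^n$ be the corresponding vector. Our test is the following system in the unknowns $G\in\mathcal H_n$, $Y\in\mathcal A_n$ and $\Omega\in\mathcal H_{Nn}$:

$$
S=C\otimes G+Y\succeq0,\qquad Se=0,\qquad\operatorname{Trace}G=1,\qquad
\begin{bmatrix}I_N\otimes G&S\\ S&\Omega\end{bmatrix}\succeq0.\tag{6}
$$

The last inequality holds for some $\Omega$ if and only if $G\succeq0$ and $\operatorname{range}S\subseteq\operatorname{range}(I_N\otimes G)$. This way of writing a range condition is borrowed from Ramana [16].

### 3.1 Preliminary results

**Proposition 3.1.** *An objective is strictly exact at level $r$ if and only if it has no obstruction at level $r$.*

*Proof.* If there is no obstruction, the map $d\mapsto d_0$ is injective on the kernel of every slack. These kernels have dimension at most $pr$, which gives strict exactness.

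Conversely, let $(S,d)$ be an obstruction. Among the matrices $Y\in\mathcal A_r$ with $0\preceq Y\preceq S$, choose one of maximal trace, and replace $S$ by $S-Y$. The pair $(S,d)$ is still an obstruction. Moreover,

$$
\text{no non-zero }Y'\succeq0\text{ in }\mathcal A_r\text{ annihilates }\ker S.\tag{7}
$$

Indeed, such a matrix would satisfy $\varepsilon Y'\preceq S$ for small $\varepsilon>0$, contradicting maximality.

Let $\Pi$ be the orthogonal projector onto $\ker S$. If $h=(h_0,0)$ is orthogonal to $\ker S$, then (7) applied to $hh^*$ gives $h=0$. So $w\mapsto w_0$ maps $\ker S$ onto $\mathbb F^{pr}$. This map annihilates $d$, and therefore $\operatorname{rank}\Pi>pr$.

Suppose that no positive definite $B$ satisfies $B\sim\Pi$. Separation then gives a non-zero $Y'\succeq0$ in $\mathcal A_r$ with $\langle Y',\Pi\rangle\le0$, contradicting (7). Hence $\Pi$ is feasible for some $B\succ0$. It is optimal because $S\Pi=0$. □

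**Proposition 3.2.** *An obstruction $(S,d)$ at any level gives a solution of (6) with $\operatorname{rank}G=\operatorname{rank}d$. A solution of (6) gives an obstruction at every level $r\ge\operatorname{rank}G$.*

*Proof.* Let $(S,d)$ be an obstruction with $\|d\|=1$. Then $d=(I\otimes\Gamma)e$ with $\Gamma=D_1^T$. The matrices $G=\Gamma^*\Gamma$ and $(I\otimes\Gamma)^*S(I\otimes\Gamma)$ satisfy all conditions of (6), including the range condition.

Conversely, take a solution of (6) and let $s=\operatorname{rank}G$. Write $G=\Gamma^*\Gamma$ with $\Gamma\in\mathbb F^{s\times n}$, and set

$$
\tilde S=(I\otimes\Gamma^+)^*S(I\otimes\Gamma^+),\qquad d=(I\otimes\Gamma)e.\tag{8}
$$

Then $\tilde S$ is a slack at level $s$, $d\neq0$ and $d_0=0$. The range condition gives $S(I\otimes\Gamma^+\Gamma)=S$, so that $\tilde Sd=0$.

To reach a level $r>s$, take the direct sum of $\tilde S$ and $(C+tA_+)\otimes I_{r-s}$ with $t$ large. □

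### 3.2 The criterion

**Definition.** The objective $C$ is *dissipative* if, for every non-zero subspace $\mathcal U\subseteq\mathcal V$, there are a non-zero matrix $Q\succeq0$ and a sequence of generators $L_t$ on $\mathcal U$ such that

$$
L_t(A)\to0\quad(A\in\mathcal A),\qquad L_t(C)\to-Q.\tag{9}
$$

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold. For every $C\in\mathcal H_N$, the following statements are equivalent.*

1. *$C$ is strictly exact at every level.*
2. *$C$ is strictly exact at level $n$.*
3. *System (6) is infeasible.*
4. *$C$ is dissipative.*

*Proof.* The first three statements are equivalent by Propositions 3.1 and 3.2.

Let $C$ be dissipative, and suppose that $(S,d)$ is an obstruction. Let $\mathcal U$ be the column space of $D$, with basis $F$. Then $d=(F\otimes I)u$, where the matrix $U$ has full row rank. By (9), $(L_t\otimes\mathrm{id})(S)\to-Q\otimes I$. Inequality (5) gives $\operatorname{Trace}U^*QU\le0$, so that $Q=0$. This contradiction proves that statement 4 implies statement 1.

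Now assume statement 1. Fix $\mathcal U\subseteq\mathcal V$ of dimension $m\ge1$, with basis $F$, and consider the closed convex cone

$$
\mathcal C=\{(G,Y)\in\mathcal H_m\times\mathcal A_m:\ G\succeq0,\ C\otimes G+Y\in\mathcal N_f\}.
$$

None of its elements has $G\succ0$, since (8), with $f$ in place of $e$, would give an obstruction. The matrices $G$ that occur thus form a convex cone of singular positive semidefinite matrices. They have a common unit null vector $h$.

The functional $(G,Y)\mapsto-h^*Gh$ therefore belongs to the dual cone of $\mathcal C$. This dual cone is the closure of the set of functionals

$$
(G,Y)\mapsto\langle P,G\rangle+\langle\Lambda,C\otimes G+Y\rangle,
$$

where $P\succeq0$ and $\Lambda$ is the matrix of a generator. By (4), there are generators $L_t$ and matrices $P_t\succeq0$ such that

$$
L_t(A)\to0\quad(A\in\mathcal A),\qquad L_t(C)+(P_t+hh^*)^T\to0 .
$$

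Divide by $\operatorname{Trace}(P_t+hh^*)\ge1$ and pass to a subsequence. This gives (9) with $\operatorname{Trace}Q=1$. □

*Remark.* At most $n$ subspaces are needed to certify dissipativity. By (5) and (9), an obstruction whose columns lie in $\mathcal U$ has its columns in the smaller space $F\ker Q$. One starts from $\mathcal V$ and repeats this step.

**Example 3.1.** Let $p=1$, and let the only other constraint fix $\|x_1\|^2$. The lower block of a slack is $C_{11}\otimes I+I\otimes T$. An obstruction exists exactly when $C_{10}$ is orthogonal to the lowest eigenspace of $C_{11}$. This is the well-known hard case of the trust-region problem.

**Complexity** System (6) has $\mathcal O(N^2n^2)$ unknowns and two matrix inequalities of order at most $2Nn$. It involves neither the level nor the right-hand side. Its infeasibility guarantees that (2) solves (1) for all data, in particular in the scalar case.

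## 4 From strict exactness to exactness

An obstruction produces one optimal solution of large rank. It does not exclude another optimal solution of small rank, and spectral factorization shows that both can occur together. We now prove that almost no obstructed objective is exact at all the levels $1,\dots,n$.

### 4.1 Preliminary results

The first result describes what exactness requires when there is only one obstructing direction.

**Proposition 4.1.** *Let $S\in C\otimes I_r+\mathcal A_r$ and $d=(0,d_1)\ne0$. Suppose that $S_{11}\succeq0$, that $\ker S_{11}$ is spanned by $d_1$, and that $S_{01}d_1=0$. Replace $S_{00}$ by $S_{01}S_{11}^+S_{10}$. Then $S$ is a slack. If $C$ is exact at level $r$, there is a vector $w\in\ker S$ such that*

$$
w_0\ne0,\qquad dw^*+wd^*\sim0.\tag{10}
$$

*Proof.* The replacement is allowed by Assumption 2.2. The columns of $S_{10}$ lie in the range of $S_{11}$, and the Schur complement is zero. Thus $S\succeq0$, and a basis of $\ker S$ is given by the $pr+1$ columns of

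$$
\Phi=\begin{bmatrix}I&0\\-S_{11}^+S_{10}&d_1\end{bmatrix}.
$$

Take $B=\Phi\Phi^*$. Exactness gives an optimal $X\ne B$, and its range lies in $\ker S$. Hence $\Delta=X-B=\Phi M\Phi^*$ for some Hermitian $M$.

Since $\Delta\sim0$, we have $\Delta_{00}=0$. So the leading block of order $pr$ of $M$ vanishes, and $\Delta=dw^*+wd^*$ with $w\in\ker S$. If $w_0=0$, then $\Delta$ is a real multiple of $dd^*$. The identity $\langle A_+\otimes I,\Delta\rangle=0$ would then force $\Delta=0$. □

The second result is a transversality statement in the spirit of [2]. Here the constraints are not perturbed.

**Proposition 4.2.** *For each $r$, there is a nowhere dense set $\Sigma_r\subset\mathcal H_N$ with the following property. If $C\notin\Sigma_r$, if $S$ is any slack at level $r$, and if $\Delta$ is Hermitian with $S\Delta=0$ and $\Delta\sim0$, then $\tau(\Delta)=0$.*

*Proof.* We use two facts from [3, Chapter 9]. A semialgebraic set is a finite disjoint union of smooth semialgebraic manifolds. The critical values of a smooth semialgebraic map form a semialgebraic set of lower dimension than the target.

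Partition $\mathcal H_N\times\mathcal A_r$ into finitely many such manifolds, on each of which the rank of $C\otimes I+Y$ is constant. Let $\Sigma_r$ be the union of the critical values of their projections to $\mathcal H_N$. It is nowhere dense.

Let $C\notin\Sigma_r$, let $S=C\otimes I+Y$, and let $C'\in\mathcal H_N$ be arbitrary. The manifold containing $(C,Y)$ contains a smooth curve through this point with velocity $(C',Y')$, for some $Y'\in\mathcal A_r$. Along the curve the rank is constant, so the projector $\Pi(t)$ onto the kernel is smooth. Differentiating $S(t)\Pi(t)=0$ and multiplying by $\Pi$ on the left gives

$$
\Pi\,(C'\otimes I+Y')\,\Pi=0 .
$$

Since $\Delta=\Pi\Delta\Pi$ and $\langle Y',\Delta\rangle=0$, we obtain $\langle C',\tau(\Delta)\rangle=0$. □

The third result reduces a kernel to one dimension by perturbations that act on one tensor factor at a time.

**Proposition 4.3.** *Let $H\succeq0$ be a singular matrix on $\mathbb F^n\otimes\mathbb F^r$ whose non-zero kernel vectors all have rank $r$. Then there are arbitrarily small $M\in\mathcal H_n$ and $T\in\mathcal H_r$ such that $H+M\otimes I+I\otimes T$ is positive semidefinite with a one-dimensional kernel.*

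*Proof.* Let $(M,T)$ range over a small open ball around the origin. By compactness, if the ball is small enough, every eigenvector for the lowest eigenvalue $\lambda$ of $H+M\otimes I+I\otimes T$ has rank $r$. Choose a point of the ball at which the multiplicity $s$ of $\lambda$ is minimal, and set

$$
H'=H+(M-\lambda I)\otimes I+I\otimes T\succeq0 .
$$

Since $|\lambda|\le\|M\|+\|T\|$, it suffices to prove that $s=1$.

Take a non-zero $d\in\ker H'$, with singular value decomposition $D=\sum_{j=1}^r\sigma_ju_jv_j^*$. The operator

$$
\Theta_j:X\mapsto u_ju_j^*X-Xv_jv_j^*
$$

is a perturbation of the allowed form, and it annihilates $D$.

For small $|t|$, exactly $s$ eigenvalues of $H'+t\Theta_j$ are close to zero, and the others are larger. By minimality of $s$, these $s$ eigenvalues coincide. One of them is zero, since $d$ stays in the kernel. Hence $H'+t\Theta_j$ and $H'-t\Theta_j$ are both positive semidefinite. It follows that $\Theta_j$ annihilates all of $\ker H'$.

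Every $X\in\ker H'$ therefore satisfies $Xv_j=u_j(u_j^*Xv_j)$ for all $j$. That is, $X=\sum_j\xi_ju_jv_j^*$. The kernel element $X-(\xi_1/\sigma_1)D$ has rank less than $r$, so it is zero. Thus $s=1$. □

### 4.2 Almost every objective

**Theorem 4.4.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $\mathcal A$ satisfy Assumptions 2.1 and 2.2. There is a semialgebraic set $\mathcal X\subset\mathcal H_N$ of lower dimension, depending only on $\mathcal A$ and $p$, such that the following statements are equivalent for every $C\notin\mathcal X$.*

1. *$C$ is exact at every level.*
2. *$C$ is exact at the levels $1,\dots,n$.*
3. *System (6) is infeasible.*
4. *$C$ is dissipative.*

*Proof.* By Theorem 3.3 and Proposition 2.1, we have $4\Leftrightarrow3\Rightarrow1\Rightarrow2$ for every $C$. Let $\mathcal X$ be the set of objectives that satisfy statement 2 but not statement 3. It is semialgebraic by the Tarski–Seidenberg theorem, so it suffices to show that its interior is empty.

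We may assume that $I_N\in\mathcal A$. Indeed, an invertible change of variables that leaves $x_0$ fixed makes $A_+$ block diagonal with lower block $I_n$. Assumption 2.2 is preserved, and it lets us adjust the leading block.

Suppose that $\mathcal X$ contains a non-empty open set $\mathcal O$. After shrinking it, we may assume that $\mathcal O$ misses $\Sigma_1,\dots,\Sigma_n$. Let $r$ be the least level at which some objective in $\mathcal O$ has an obstruction. By Proposition 3.2, $r\le n$. Fix such an objective $C$ and the slack $S=C\otimes I+Y$ of an obstruction.

Since $S\succeq0$, the block $S_{01}$ annihilates $\ker S_{11}$. So every non-zero vector of $\ker S_{11}$ defines an obstruction. By Proposition 3.2 and the minimality of $r$, all these vectors have rank $r$.

Proposition 4.3 now gives sequences $M_t\to0$ and $T_t\to0$ such that

$$
S_{11}+M_t\otimes I+I\otimes T_t\succeq0
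$$

has a kernel spanned by a single unit vector $v_t$. Along a subsequence, $v_t$ converges to a unit vector of $\ker S_{11}$. For large $t$, the matrix $V_t$ thus has full column rank, and $V_t^+$ stays bounded. Moreover, the $p\times r$ matrix $R_t$ that represents $S_{01}v_t$ tends to zero.

Define

$$
C_t=C+\begin{bmatrix}0&-R_tV_t^+\\-(R_tV_t^+)^*&M_t\end{bmatrix},
\qquad
S_t=C_t\otimes I+Y+I_N\otimes T_t .
$$

Then $C_t\to C$, and we fix $t$ so large that $C_t\in\mathcal O$. The vector $(S_t)_{01}v_t$ is represented by $R_t-R_tV_t^+V_t=0$. So Proposition 4.1 applies to $S_t$ and $d=(0,v_t)$.

Since $C_t$ is exact at level $r$, we obtain a vector $w$ satisfying (10). Since $C_t\notin\Sigma_r$, Proposition 4.2 gives

$$
DW^*+WD^*=0 .
$$

The lower left block of this identity is $V_tW_0^*=0$. As $V_t$ has full column rank, $w_0=0$. This contradicts (10). □

*Remark.* One consequence involves no exceptional set. If all objectives near $C$ are exact at the levels $1,\dots,n$, then $C$ is a limit of dissipative objectives. It is therefore exact at every level.

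### 4.3 Every objective

A weaker conclusion holds even on $\mathcal X$, and it requires no limit.

**Theorem 4.5.** *Let Assumptions 2.1 and 2.2 hold, and let $C$ be exact at level $m\le n$. Then every subspace $\mathcal U\subseteq\mathcal V$ of dimension $m$ carries a non-zero generator $L$ with $L(\mathcal A)=0$ and $L(C)\preceq0$.*

*Proof.* Consider the linear space of pairs $(G,C\otimes G+Y)$, where $G\in\mathcal H_m$ and $Y\in\mathcal A_m$.

Suppose first that it misses the relative interior of the cone $\{G\succeq0\}\times\mathcal N_f$. Separation gives a non-zero pair $(P,\Lambda)$ in the dual cone that is orthogonal to this space. By (4), the corresponding generator satisfies $L(\mathcal A)=0$ and $L(C)=-P^T$. It is non-zero, because $L=0$ would force $\Lambda=0$ and $P=0$.

Otherwise, there are $G\succ0$ and $Y$ such that $C\otimes G+Y\succeq0$ has its kernel spanned by $f$. The congruence (8) gives a slack whose kernel is spanned by a vector $d$, where $D$ is a basis matrix of $\mathcal U$. Proposition 4.1 then gives a slack $S$ and a non-zero matrix $\Delta=dw^*+wd^*\sim0$ with $S\Delta=0$.

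This $\Delta$ is the matrix of the generator $L(A)=W^*AD+D^*AW$, which therefore vanishes on $\mathcal A$. For every $T\in\mathcal H_m$, the matrix $S(I\otimes T)+(I\otimes T)S$ is orthogonal to $\Delta$ and belongs to $2C\otimes T+\mathcal A_m$. Hence $L(C)=0$ by (4). □

This theorem is informative only when the constraints have linear terms. Otherwise a drift in the leading block alone provides such a generator.

## 5 Fewer levels ($r<n$)

The following family shows that all $n$ levels can be needed. Let $p=n$, and let $\Psi$ be a linear map on $\mathbb F^{n\times n}$ with $\Psi(A^*)=\Psi(A)^*$. Set

$$
L_\Psi(A)=A_{01}+A_{10}+\Psi(A_{11}),\qquad\mathcal A=\ker L_\Psi .
$$

Assumption 2.2 clearly holds. For Assumption 2.1, take $A_{11}=I$, $A_{01}=A_{10}=-\Psi(I)/2$ and $A_{00}$ large. The objectives with $L_\Psi(C)\prec0$ form a non-empty open set.

**Proposition 5.1.** *If $L_\Psi(C)\prec0$, then exactness and strict exactness at level $r$ are both equivalent to*

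$$
u^*(\Psi\otimes\mathrm{id})(vv^*)\,u\ge0\quad\text{for all orthogonal }u,v\in\mathbb F^n\otimes\mathbb F^r.\tag{11}
$$

*Proof.* A Hermitian matrix $S$ belongs to $C\otimes I+\mathcal A_r$ if and only if

$$
S_{01}+S_{10}=L_\Psi(C)\otimes I-(\Psi\otimes\mathrm{id})(S_{11}).\tag{12}
$$

Assume (11), and suppose that $(S,(0,u))$ is an obstruction. Then $S_{01}u=0$, and $S_{11}$ is a sum of matrices $vv^*$ with $v\perp u$. At $u$, the quadratic form on the left of (12) is zero, while the one on the right is negative. So there is no obstruction, and $C$ is strictly exact.

Now let (11) fail for some $u,v$ with $\|u\|=1$. Put $S_{11}=t\,(vv^*+\varepsilon(I-uu^*))$, and call $M$ the right-hand side of (12). For small $\varepsilon>0$, there is a $t>0$ such that $u^*Mu=0$. The block

$$
S_{01}=\tfrac12(M-Muu^*+uu^*M)
$$

satisfies (12) and $S_{01}u=0$.

If $C$ were exact, Proposition 4.1 with $d=(0,u)$ would give $\Delta=dw^*+wd^*\sim0$ with $w_0\ne0$ and $S\Delta=0$. Being orthogonal to $\mathcal A_r$, the matrix $\Delta$ is the image of a Hermitian matrix $P$ under the adjoint of $L_\Psi\otimes\mathrm{id}$. Its upper right block shows that $P=w_0u^*$. Hence $P$ is a non-zero real multiple of $uu^*$. But then

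$$
0=\langle S,\Delta\rangle=\langle L_\Psi(C)\otimes I,P\rangle\ne0,
$$

which is impossible. □

**Theorem 5.2.** *For every $n\ge2$ and $p=n$, there is a space $\mathcal A$ satisfying both assumptions and a non-empty open set of objectives that are strictly exact at all levels $r<n$, but are not exact at level $n$.*

*Proof.* Let $J$ be the cyclic shift of order $n$. We use a variant of Choi's map [6],

$$
\Psi(A)=(n-1)\operatorname{Trace}(A)\,I-J^*AJ .
$$

The left-hand side of (11) equals

$$
(n-1)\|VD^*\|_F^2-|\operatorname{Trace}(J^*VD^*)|^2,
$$

where $D$ and $V$ represent $u$ and $v$. A matrix $X$ of rank at most $r$ satisfies $|\operatorname{Trace}X|^2\le r\|X\|_F^2$. So (11) holds for $r<n$.

For $r=n$, take $D=I$ and $V=J$. They are orthogonal, and the expression equals $-n$. □

## 6 Interpolation conditions along rays

The exactness results of [11] can be traced to spectral factorization. With several noise terms, generators give further factorization theorems.

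Let $\mu$ be a positive measure on $[0,\infty)$ with finite positive moments $m_k=\int t^k\,d\mu(t)$. For a complex matrix polynomial $Q(z)=\sum_{i=0}^nQ_iz^i$ with $r$ rows, define the non-negative trigonometric polynomial

$$
P_Q(\theta)=\int Q(te^{\jmath\theta})Q(te^{\jmath\theta})^*\,d\mu(t)
=\sum_{i,j=0}^nm_{i+j}\,Q_iQ_j^*\,e^{\jmath(i-j)\theta},\qquad\jmath^2=-1 .
$$

**Theorem 6.1.** *Suppose that the matrix $\rho=[m_{i+j}/m_{i+j+2}]_{i,j=0}^{n-1}$ is positive semidefinite. For every polynomial $Q$ of degree at most $n$, with $r$ rows and any number of columns, there is an $r\times r$ polynomial $\tilde Q$ of degree at most $n$ such that $P_{\tilde Q}=P_Q$.*

*Proof.* Take $p=1$, and let $\mathcal A$ consist of the matrices $[m_{i+j}a_{i-j}]_{i,j=0}^n$ with $a_k\in\mathbb C$. It contains the positive definite matrix $\operatorname{diag}(m_{2i})$. Two block matrices satisfy $X\sim X'$ exactly when their sums $\sum_{i-j=k}m_{i+j}X_{ij}$ agree for all $k$.

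Let $F$ and $F'$ consist of the first and the last $n$ columns of $I_{n+1}$. Write $\rho=\sum_lg_lg_l^T$ with real vectors $g_l$. In (3), take $K=-F/2$ and $K_l=F'\operatorname{diag}(g_l)$. Then

$$
L(A)_{ij}=\rho_{ij}A_{i+1,j+1}-A_{ij},
$$

so that $L(\mathcal A)=0$. Let $C'=\operatorname{diag}(c_i)$, where $c_n=0$ and $c_i=\rho_{ii}c_{i+1}+1$. Then $L(C')=-I$.

Proposition 2.2, which does not use Assumption 2.2, shows that $C=0$ is exact at every level. Hence $[Q_iQ_j^*]$ is equivalent to a positive semidefinite matrix of rank at most $r$. Factoring this matrix gives $\tilde Q$. □

**Example 6.1.** The hypothesis holds for every $n$ in the following cases. In the last two, it follows from the positivity of Cauchy matrices.

| Measure $\mu$ | $\rho_{ij}$ |
|---|---|
| unit mass at $t=1$ | $1$ |
| $t^\alpha dt$ on $[0,1]$, with $\alpha>-1$ | $1+2/(i+j+\alpha+1)$ |
| $te^{-t^2}dt$ on $[0,\infty)$ | $2/(i+j+2)$ |

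The first case is the classical matrix Fejér–Riesz theorem. In all three cases, the problem

$$
\begin{array}{ll}
\min & \int_0^{2\pi}c(\theta)\,P_q(\theta)\,d\theta\\[2pt]
\text{s.t.} & \int|q(te^{\jmath\theta_i})|^2\,d\mu(t)=b_i,\quad i=0,\dots,k-1,
\end{array}
$$

over polynomials $q$ of degree at most $n$ has the same value as its semidefinite relaxation. This holds for any number of rays, any data and any real integrable weight $c$.

*Remark.* The first case also shows that the exceptional set in Theorem 4.4 cannot be omitted. The space of all Toeplitz matrices satisfies both assumptions if $q(1)$ is taken as the leading coordinate. A Toeplitz objective $C$ is exact at every level, but not strictly exact, because $S=0$ is a slack. It is the limit of the strictly exact objectives $C+\varepsilon C'$.

## 7 Conclusion

For quadratic equality constraints with a positive definite combination, strict exactness at all matrix sizes is decided by one semidefinite system and is equivalent to dissipativity. For almost every objective, the same system decides ordinary exactness at all sizes. When the test fails, a gap then occurs at some size at most $n$.

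Some questions remain open. On the exceptional set, we have a necessary condition (Theorem 4.5) and a sufficient one (Proposition 2.2), but no characterization. We do not know when the limit in (9) can be removed. Inequality constraints are not treated.

## A Appendix

The scalar question, unlike system (6), contains a known NP-hard problem. A related result for convex images of quadratic maps is due to Ramana and Goldman [17].

**Proposition A.1.** *For $\mathbb F=\mathbb R$, deciding exactness at level one from rational data $(p,\mathcal A,C)$ that satisfy Assumptions 2.1 and 2.2 is NP-hard.*

*Proof.* It is NP-hard to decide whether a rational biquadratic form $\varphi(x,y)$ on $\mathbb R^a\times\mathbb R^a$ is non-negative; see [1] and the references given there. Write $\varphi(x,y)=y^T\Psi_0(xx^T)y$, where $\Psi_0$ is linear, has symmetric values and vanishes on skew-symmetric matrices.

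Let $n=2a$, and set $\Psi(A)=\operatorname{diag}(0,\Psi_0(\hat A))$, where $\hat A$ is the leading $a\times a$ block of $A$. For $r=1$, $v=(x,x')$ and $u=(y',y)$, the left-hand side of (11) is $\varphi(x,y)$. The vectors $(x,0)$ and $(0,y)$ are always orthogonal, so (11) holds if and only if $\varphi\ge0$.

Apply Proposition 5.1 to the objective with zero diagonal blocks and $C_{01}=-I/2$. A basis of $\mathcal A$ is computable in polynomial time. □
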